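# HARDNESS OF LEARNING ISING MODELS IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

An Ising model on $n$ spins can be learned in total variation from polynomially many samples, however strong its interactions are. The known general algorithms, in contrast, take time exponential in the width $\lambda$, the largest total interaction at one spin. Whether every Ising model can be learned in polynomial time has remained open. This paper proves that a polynomial-time proper learner exists if and only if $\mathrm{NP}=\mathrm{RP}$. The hardness holds for a known graph of maximum degree three, for any width $\lambda=\omega(\log n)$, and for total variation error as large as $1-n^{-1/5}$. Since width $O(\log n)$ is learnable, this locates the threshold. At width $a\log n$ with $a$ a large constant, every polynomial-time proper learner needs $n^{\Omega(a)}$ samples unless $\mathrm{NP}=\mathrm{RP}$, although $O(n)$ samples suffice statistically. Under a standard assumption on bilinear groups, the same threshold holds when the learner may return any efficiently computable energy function. The main proof constructs an easily sampled distribution such that every quadratic energy fitting it must overweight one of two unseen sets of configurations. A successful learner has to know which of the two sets is empty.

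## 1. Introduction.

1.1. *Ising Model and Distribution Learning.* An Ising model, or fully visible Boltzmann machine, is a distribution on $\{-1,+1\}^n$ of the form

$$Q(\sigma)=\frac{e^{q(\sigma)}}{Z},\qquad q(\sigma)=\sum_{u<v}J_{uv}\sigma_u\sigma_v+\sum_u h_u\sigma_u+\text{const}. \tag{1.1}$$

The $J_{uv}$ are the couplings and the $h_u$ are the fields. The model *lives on* a graph $G$ if its couplings vanish off the edges of $G$. Its *width* is

$$\max_u\Big(|h_u|+\sum_{v\ne u}|J_{uv}|\Big).$$

A learner receives $N$ independent samples from an unknown model $P_\star$, with all spins observed. It must return a distribution $Q$ for which

$$d_{\rm TV}(P_\star,Q)=1-\sum_\sigma\min\{P_\star(\sigma),Q(\sigma)\}$$

is small. The learner is *proper* if it returns the parameters of an Ising model.

The statistical side of this problem is settled. Devroye, Mehrabian and Reddad [1] showed that $O((n+|E|)/\epsilon^2)$ samples suffice for error $\epsilon$ on a known graph with edge set $E$. No bound on the parameters is needed. Their result does not come with a polynomial-time estimator.

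1.2. *Learning without the Partition Function.* The partition function $Z$ is hard to approximate, but this alone does not make learning hard. The algorithms of [2, 3, 4] avoid $Z$ by studying the conditional law of one spin given the others. In particular, Klivans and Meka [4] learn every model of width at most $\lambda$ properly, to total variation error $\epsilon$, with time and sample size

$$e^{O(\lambda)}\,\mathrm{poly}(n,1/\epsilon). \tag{1.2}$$

This is polynomial when $\lambda=O(\log n)$.

For recovering the graph, an exponential dependence on $\lambda$ is statistically necessary [5]. That lower bound uses models with different graphs and nearly equal distributions, so it does not apply to learning in total variation. The question is whether the factor $e^{O(\lambda)}$ in (1.2) can be removed when only the distribution is wanted.

1.3. *Theoretical Studies on Efficient Learning.* Polynomial-time learning beyond logarithmic width is known under additional structure. Examples are trees [6, 7], models with random couplings [8, 9], and models satisfying spectral or functional inequalities [10, 11]. Daskalakis, Kandiros and Yao [11] discuss the gap between these results and the general statistical bound.

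The known hardness results concern other tasks. Montanari [12] and Bresler, Gamarnik and Shah [13] prove hardness when the learner receives only the means of the sufficient statistics. Bogdanov, Mossel and Vadhan [14] treat models with unobserved spins. Risteski and Vuong [15] prove hardness of generating new samples, which a proper learner is not required to do.

The closest result is that of Bezáková, Blanca, Chen, Štefankovič and Vigoda [16]. They show that identity testing is hard at width $\omega(\log n)$ unless $\mathrm{NP}=\mathrm{RP}$. This does not imply hardness of learning, because comparing a learned Ising model with a given one is itself intractable. In supervised learning, Blanc, Koch, Strassle and Tan [17] derive tradeoffs between time and sample size from NP-hardness, for specially constructed concept classes.

To our knowledge, no computational lower bound was known for properly learning fully observed Ising models in total variation. We prove one that matches (1.2) up to the constant in the exponent and polynomial factors.

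1.4. *Organization of Paper.* A reduction faces two difficulties. It must supply samples from an Ising model without solving the hard problem. It also cannot check whether the learner's answer is good.

We start from two Boolean formulas, exactly one of which is satisfiable. Deciding which one is enough to solve SAT, as observed by Even, Selman and Yacobi [18]. Each formula is assigned a set of spin configurations that is nonempty exactly when the formula is satisfiable. The samples avoid both sets, so they are easy to generate. Secret sharing forces every quadratic function that fits the samples to give one of the two sets an exponentially excessive weight, unless that set is empty. The couplings reveal which set was chosen.

Section 2 states the results. Section 3 gives the proofs. Section 4 applies them to three settings, and Section 5 discusses their scope.

## 2. Main Result.

Let $\lambda(n)$ be a width bound. Let $N(n)\ge1$ be a polynomially bounded sample size, computable in time polynomial in $n$. We consider learners under the following conditions.

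(A1) The learner is a randomized algorithm running in time polynomial in $n$. It receives a graph $G$ on $n$ vertices of maximum degree at most three. It also receives $N(n)$ independent samples from an Ising model $P_\star$ that lives on $G$ and has width at most $\lambda(n)$.

(A2) For all sufficiently large $n$,
$$\lambda(n)\ge C_*\log\big(nN(n)\big),$$
where $C_*$ is a sufficiently large absolute constant.

We say that the learner *achieves error* $\epsilon(n)$ if, for all large $n$ and all $G$ and $P_\star$ as in (A1), its output satisfies $d_{\rm TV}(P_\star,Q)\le\epsilon(n)$ with probability at least $2/3$. A proper learner may output any Ising model with rational parameters. Its graph and width are unrestricted.

THEOREM 2.1. *Assume (A1) and (A2). If a proper learner achieves error $1-n^{-1/5}$, then $\mathrm{NP}=\mathrm{RP}$.*

An *energy-based learner* may output any Boolean circuit computing a function $\mathcal H:\{-1,+1\}^n\to\mathbb Q\cup\{+\infty\}$. Its hypothesis is $Q\propto e^{-\mathcal H}$. For such learners we use the symmetric external Diffie–Hellman (SXDH) assumption.

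(A3) Given a security parameter $\kappa$, one can efficiently generate groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p\ge2^\kappa$, with generators and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique encodings of fixed length. Membership, the group operations and the bilinear map are computable in deterministic polynomial time. The decisional Diffie–Hellman problem is hard for randomized polynomial-time algorithms in both $\mathbb G_1$ and $\mathbb G_2$.

THEOREM 2.2. *Assume (A1), (A2) and (A3). No energy-based learner achieves error $0.49$.*

The complexity assumption behind Theorem 2.1 is also necessary.

THEOREM 2.3. *The following statements are equivalent.*

*(i) Some algorithm, given an integer $\lambda$ and $\epsilon>0$, properly learns every Ising model of width at most $\lambda$ to error $\epsilon$, with probability at least $2/3$, in time $\mathrm{poly}(n,\lambda,1/\epsilon)$.*

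*(ii) $\mathrm{NP}=\mathrm{RP}$.*

## 3. Proof.

Subsection 3.1 encodes a system of equations into spins so that pair correlations reveal almost nothing about its solution. Subsection 3.2 builds the target distribution from two formulas. Subsection 3.3 shows that an accurate Ising model identifies the satisfiable formula, and Subsection 3.4 weakens the required accuracy. Subsection 3.5 gives the separate construction for energy-based learners. Subsection 3.6 proves the theorems.

We identify a bit $b$ with the spin $(-1)^b$. This does not change the degree of a real multilinear polynomial. "Quadratic" means of degree at most two. The letter $C$ denotes absolute constants that may change between occurrences.

3.1. *Encoding a System of Equations.*

DEFINITION 3.1 (system). *A system consists of masked bits $w$, plain bits $y$, and $M$ multilinear equations of degree at most two over $\mathbb F_2$. Each equation contains at most three bits, of which at most one is plain. Each bit occurs in at least one and at most three equations. The plain bits are divided into groups of size at most four. We write $v(w,y)$ for the number of violated equations.*

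We turn a system into spins in four steps. The first two combine the masking idea of Ishai, Sahai and Wagner [19] with Tseitin's parity constraints [20].

*Step 1: shares.* Keep the plain bits. Replace every masked bit by three *shares* whose sum modulo two is its value. After substitution and expansion, an equation reads

$$c_1+\dots+c_{37}=0 \pmod 2, \tag{3.1}$$

where we pad with zero terms if necessary. Each $c_j$ is a constant or a monomial. It contains at most one plain bit and at most one share of any masked bit.

*Step 2: checks.* For each equation, introduce a new bit $z_{jl}=z_{lj}$ on every edge of the complete graph $K_{37}$. Impose the $37$ *checks*

$$\sum_{l\ne j}z_{jl}=c_j \pmod 2. \tag{3.2}$$

On a connected graph, prescribed parities at the vertices can be realized by edge bits exactly when they sum to zero. The solutions then form a coset of the cycle space. Hence the checks have $L_0:=2^{630}$ solutions $z$ if (3.1) holds, and none otherwise.

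The *view* of check $j$ consists of the bits occurring in $c_j$ and the edge bits at $j$.

*Step 3: penalties.* Compute the truth value of each check from its view by a NAND circuit of bounded size, with a new bit for each gate. A gate with inputs $a,b$ and output $1-c$ receives the real penalty

$$ab-2(a+b)c+3c.$$

This is zero when $c=ab$ and at least one otherwise. Add a penalty equal to one minus the circuit's output. The total penalty of the check is quadratic. It is zero if the gates are correct and the check holds, and is at least one otherwise.

*Step 4: degree reduction.* Join two spins if they occur together in a gate penalty or lie in the same group of plain bits. This graph has degree at most an absolute constant $D$. Replace each spin by a path of $D$ copies, and attach each incident edge to a different copy. The resulting graph $G$ has maximum degree at most three. Its number $n_1$ of vertices satisfies $M\le n_1\le CM$.

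For a solution $(w,y)$ of the system, define the *fibre* $F(w,y)$. It consists of the spin configurations in which all paths are constant, all penalties vanish, the plain bits equal $y$, and the shares sum to $w$.

LEMMA 3.1. *The fibres are disjoint and have a common size $L$. Given a solution, a uniform point of its fibre can be generated in polynomial time from independent uniform bits. Each spin is then a function of at most $C$ bits of $(w,y)$ and at most $C$ random bits.*

PROOF. Choose two shares of each masked bit freely. They determine the third. Then choose one of the $L_0$ solutions of (3.2) for each equation, using $630$ random bits. All other spins are determined. Thus $L=4^{|w|}L_0^M$, where $|w|$ is the number of masked bits. Each spin depends only on the bits of one equation, their shares, and that equation's random bits. □

The next lemma says that quadratic functions cannot see the masked bits on average.

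LEMMA 3.2. *There is a linear map $q\mapsto\bar q$, computable in polynomial time, from quadratic polynomials in the spins to polynomials in $y$, such that $\deg\bar q\le\deg q$ and*

$$\frac1L\sum_{\sigma\in F(w,y)}q(\sigma)=\bar q(y)\qquad\text{for every solution }(w,y).$$

PROOF. On the fibres, every spin is a fixed function of the view of some check. Consider one or two checks under the uniform law on $F(w,y)$. Their views contain at most two shares of any masked bit. These shares are therefore independent and uniform, whatever $w$ is.

Condition on all shares. We claim that the edge bits in the selected views are uniform subject only to the selected checks. Different equations have independent edge bits, so consider one equation. Assign the edges at the selected vertices in any way that satisfies their checks. The parities still required at the remaining vertices sum to zero, by (3.1). Those vertices induce a connected graph, so the assignment extends to a solution of all $37$ checks. A coordinate projection of the uniform law on an affine space is uniform on its image. This proves the claim.

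The joint law of the selected views therefore depends only on the plain bits they contain. It can be computed by an enumeration of bounded size, without knowing any solution. Thus the mean of one spin is an explicit function of at most one plain bit. The mean of a product of two spins is an explicit function of at most two plain bits. Define $\bar q$ by these functions and linearity. □

LEMMA 3.3. *Let $g(y)$ be a sum of quadratic polynomials, one in each group of plain bits, with coefficients bounded in absolute value by $\gamma\ge1$. For $0<\eta\le1/2$, there is a quadratic $q_\star$ living on $G$, of width at most $C(\gamma+\log(1/\eta))$, such that $q_\star=g(y)$ on every fibre and*

$$\sum_\sigma e^{q_\star(\sigma)}\le L(1+\eta)^{2n_1}\sum_{w,y}e^{g(y)}\eta^{v(w,y)}. \tag{3.3}$$

*The last sum ranges over all assignments, including non-solutions.*

PROOF. First work before Step 4. Let $q_0$ be $g(y)$ minus $B$ times the sum of all penalties.

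Fix $(w,y)$ and its shares. The remaining spins are partitioned among the equations, with boundedly many in each. Take $B=\log(1/\eta)+C$. Then, for any one equation, the assignments with positive penalty have total weight at most $\eta$. A satisfied equation therefore contributes at most $L_0(1+\eta)$, and a violated one at most $L_0\eta$. Hence

$$\sum e^{q_0}\le L(1+\eta)^M\sum_{w,y}e^{g(y)}\eta^{v(w,y)}.$$

The width $\lambda_0$ of $q_0$ is at most $C(\gamma+\log(1/\eta))$.

Now perform Step 4, placing each field on the first copy of its spin. Charge the penalty $2\lambda_0+\log(1/\eta)$ for each path edge whose endpoints disagree. Call the result $q_\star$.

A configuration is determined by its first copies and its set of disagreeing path edges. If there are $j$ such edges, at most $j$ paths are nonconstant. The terms inherited from $q_0$ then differ by at most $2\lambda_0j$ from $q_0$ evaluated at the first copies. So the weight is at most $\eta^je^{q_0}$. Summing over the sets of edges multiplies the previous bound by at most $(1+\eta)^{n_1}$. □

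3.2. *The Target Distribution.* Call a vector in $\{-1,+1\}^4$ a *tag*. Let $\mathcal O$ be the eight tags whose coordinates have product $-1$. Divide the other eight into

$$\mathcal E=\{\pm(1,1,1,1),\ \pm(1,1,-1,-1)\},$$
$$\mathcal U_0=\{\pm(1,-1,1,-1)\},\qquad \mathcal U_1=\{\pm(1,-1,-1,1)\}.$$

For a function $g$ on tags, write $g[A]$ for its average over a set $A$. Suppose that $g$ is even, meaning $g(-y)=g(y)$. Its multilinear expansion contains only degrees zero, two and four. It is quadratic exactly when its averages over $\mathcal O$ and the complement agree, that is, when

$$g[\mathcal U_0]+g[\mathcal U_1]=4g[\mathcal O]-2g[\mathcal E]. \tag{3.4}$$

Let $\nu$ give mass $63/512$ to each tag in $\mathcal O$ and mass $1/256$ to each tag in $\mathcal E$. This is a probability distribution, and it can be generated from nine uniform bits. Put

$$\Delta:=4\log\frac{63}{512}-2\log\frac1{256}=2\log\frac{3969}{1024}>2. \tag{3.5}$$

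An even quadratic that equals $\log\nu$ on $\mathcal O\cup\mathcal E$ must therefore exceed one on $\mathcal U_0$ or on $\mathcal U_1$.

Let $\Phi_0,\Phi_1$ be Boolean formulas in $m$ variables. Call a tag *admissible for* $x\in\{0,1\}^m$ if it lies in $\mathcal O\cup\mathcal E$, or if it lies in some $\mathcal U_b$ with $\Phi_b(x)=1$.

Fix an integer $r\ge m$ and form the following system.

- The plain bits are $r$ tags $y_1,\dots,y_r$, each forming one group.
- There are masked strings $x^{(1)},\dots,x^{(r)}\in\{0,1\}^m$, with the equations $x^{(i+1)}_j=x^{(i)}_j$.
- For each $i$, a separate *verifier* circuit tests whether $y_i$ is admissible for $x^{(i)}$. Its wires are masked bits. It has one equation for each gate and one requiring the output to be $1$.

Use gates of fan-in and fan-out at most two, and read each input of a verifier through one identity gate. Definition 3.1 is then satisfied.

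The solutions correspond to the pairs $(x,y)$ for which every $y_i$ is admissible for $x$. Write $F(x,y)$ for the corresponding fibre. Define $P$ by drawing $x$ uniformly, drawing the tags independently from $\nu$, and drawing a uniform point of $F(x,y)$. Thus

$$P(\sigma)=\frac1{2^mL}\prod_{i=1}^r\nu(y_i),\qquad\sigma\in F(x,y). \tag{3.6}$$

Tags drawn from $\nu$ are always admissible. So $P$ can be sampled exactly in polynomial time for any two formulas.

LEMMA 3.4. *Suppose at least one of $\Phi_0,\Phi_1$ is unsatisfiable, and let $\beta\ge\log n_1$. There is an Ising model $P_\beta$ on $G$, of width at most $C\beta$, with*

$$d_{\rm TV}(P,P_\beta)\le Cn_1e^{-\beta}.$$

PROOF. By symmetry, suppose $\Phi_1$ is unsatisfiable. Define an even function of one tag by

$$g_\beta=\log\nu\ \text{ on }\mathcal O\cup\mathcal E,\qquad g_\beta=-\beta\ \text{ on }\mathcal U_0,\qquad g_\beta=\Delta+\beta\ \text{ on }\mathcal U_1.$$

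It is quadratic by (3.4) and (3.5), with coefficients at most $C\beta$ in absolute value. Apply Lemma 3.3 with $g(y)=\sum_ig_\beta(y_i)$ and $\eta=e^{-2\beta}$. Let $P_\beta\propto e^{q_\star}$.

We bound the last sum in (3.3). For fixed strings $x^{(1)},\dots,x^{(r)}$, it factors over the verifiers. Suppose verifier $i$ has $M_i$ equations.

If none is violated, then $y_i\notin\mathcal U_1$ and the wires are determined by $y_i$. These assignments contribute at most $1+2e^{-\beta}$.

In general, the wires are determined by $y_i$ and the set of violated equations. Since $M_i\eta\le1$, the assignments with a violation contribute at most

$$\big(1+2e^{-\beta}+2e^{\Delta+\beta}\big)\big((1+\eta)^{M_i}-1\big)\le CM_ie^{-\beta}.$$

The sum over the strings, with their equality equations, contributes $2^m(1+\eta)^{m(r-1)}$. Therefore

$$\sum_\sigma e^{q_\star(\sigma)}\le2^mL\exp(Cn_1e^{-\beta}).$$

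On the support of $P$ we have $e^{q_\star}=2^mL\,P$. Hence $P_\beta\ge\exp(-Cn_1e^{-\beta})P$ pointwise, which gives the claim. □

3.3. *Reading the Answer from the Couplings.* Let $Q$ be any Ising model on these $n_1$ spins, and put $q=\log Q$. Expand $\bar q$ in the spin variables $y$. Let $g_i(y_i)$ be the sum of its degree-two terms that have both variables in tag $i$. Define

$$T(Q):=\sum_{i=1}^r\big(g_i[\mathcal U_0]-g_i[\mathcal U_1]\big). \tag{3.7}$$

By Lemma 3.2, the constant and linear terms of $q$ do not contribute to the $g_i$. Thus $T(Q)$ depends only on the couplings of $Q$ and is computable in polynomial time.

LEMMA 3.5. *There is an absolute constant $\epsilon_0\in(0,1/2]$ with the following property. Suppose $K\ge1$, $r\ge(25K)^2$ and*

$$P\Big(\Big|\log\frac QP\Big|\le K\Big)\ge1-\epsilon_0. \tag{3.8}$$

*If $\Phi_0$ is satisfiable, then $T(Q)<0$. If $\Phi_1$ is satisfiable, then $T(Q)>0$.*

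PROOF. Put $f=\log(Q/P)$ on the support of $P$. Fix a string $x$ such that (3.8) holds conditionally on $x$.

We first bound the conditional second moment of $f$. Given $x$, each masked bit is constant or a function of one tag. Each tag is a function of nine uniform bits. By Lemma 3.1 and (3.6), $f$ is a polynomial in independent uniform bits whose degree is at most an absolute constant $d$.

Bonami's inequality [21, Chapter 9] gives $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$. Unless $f$ vanishes identically, the Paley–Zygmund inequality then gives

$$\mathbb P\big(f^2>\tfrac14\mathbb Ef^2\big)\ge\tfrac9{16}\,9^{-d}.$$

Set $\epsilon_0=9^{-d}/2$. If $\mathbb Ef^2>4K^2$, the last display contradicts (3.8). Hence $\mathbb Ef^2\le4K^2$.

Average $f$ over the fibre, and then over independent sign changes $y_i\mapsto-y_i$. Both operations are conditional expectations, because $\nu$ is even. The second removes the linear terms of $\bar q$ and the terms joining different tags. If $\bar q_0$ is the constant term of $\bar q$, the result is

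$$\bar q_0+\log(2^mL)+\sum_i(g_i-\log\nu)(y_i)=\mu+\sum_ie_i(y_i).$$

Here $\mu$ is its mean and $e_i=\hat g_i-\log\nu$, where $\hat g_i$ is $g_i$ shifted by the constant that makes $\mathbb E_\nu e_i=0$. Write $s_i^2=\mathbb E_\nu e_i^2$. Jensen's inequality and independence give

$$\mu^2+\sum_is_i^2\le4K^2. \tag{3.9}$$

The definitions also give the following identity for all $y$, including those outside the support of $\nu^{\otimes r}$:

$$\bar q_0+\sum_ig_i(y_i)=\mu-\log(2^mL)+\sum_i\hat g_i(y_i). \tag{3.10}$$

Let $T_b=\sum_i\hat g_i[\mathcal U_b]$, so that $T(Q)=T_0-T_1$. Since $\nu(\mathcal O)=63/64$ and $\nu(\mathcal E)=1/64$, the Cauchy–Schwarz inequality gives

$$4|e_i[\mathcal O]|+2|e_i[\mathcal E]|\le\big(4\sqrt{64/63}+16\big)s_i\le21s_i.$$

Each $\hat g_i$ is an even quadratic. By (3.4), (3.5) and (3.9),

$$T_0+T_1\ge r\Delta-21\sum_is_i\ge2r-42K\sqrt r\ge200K^2>4K. \tag{3.11}$$

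Now suppose $\Phi_b(x^*)=1$. Every $y\in\mathcal U_b^r$ is admissible for $x^*$. The union of the fibres $F(x^*,y)$ over these $y$ has $2^rL$ points. By Lemma 3.2 and (3.10), the average of $\log Q$ over this set is

$$\mu-\log(2^mL)+T_b.$$

The set has $Q$-probability at most one. By concavity of the logarithm, this average is at most $-\log(2^rL)$. Therefore

$$T_b\le-\mu+(m-r)\log2\le2K.$$

Together with (3.11), this yields $T_b<T_{1-b}$. □

3.4. *From Weak Learning to One Accurate Block.* We now take many independent copies of $P$. The tool is a sensitivity bound for quadratic threshold functions from [22, 23], whose short proof we include.

Let $\operatorname{sgn}(t)$ be $1$ for $t>0$ and $-1$ otherwise. For a Boolean function $H$ of uniform $\tau\in\{-1,+1\}^k$, let $I_i(H)$ be the probability that flipping $\tau_i$ changes $H$. Put $I(H)=\sum_iI_i(H)$.

LEMMA 3.6. *If $H=\operatorname{sgn}(\psi)$ with $\psi$ quadratic, then $I(H)\le\sqrt2\,k^{3/4}$.*

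PROOF. Let $\partial_i$ denote half the difference between the values at $\tau_i=1$ and $\tau_i=-1$. Put $H_i=\operatorname{sgn}(\partial_i\psi)$, which does not depend on $\tau_i$. Whenever flipping $\tau_i$ changes $H$, we have $H=\tau_iH_i$. The other inputs contribute zero to $\mathbb E[H\tau_iH_i]$. Thus $I(H)=\mathbb E[H\sum_i\tau_iH_i]$.

For $i\ne j$,

$$\mathbb E[\tau_i\tau_jH_iH_j]=\mathbb E[(\partial_jH_i)(\partial_iH_j)]\le\tfrac12\big(I_j(H_i)+I_i(H_j)\big).$$

The Cauchy–Schwarz inequality gives $I(H)^2\le k+\sum_iI(H_i)$. For linear $\psi$ this is $I(H)\le\sqrt k$. For quadratic $\psi$ it then gives $I(H)^2\le k+k^{3/2}$. □

LEMMA 3.7. *Let $Q$ be an Ising model on $k$ blocks of $n_1$ spins, with $d_{\rm TV}(P^{\otimes k},Q)\le1-\delta$. For all but $12k^{3/4}/(\epsilon_0\delta)$ indices $i$, there is a configuration $\omega_{-i}$ of the other blocks such that $Q(\cdot\mid\omega_{-i})$ satisfies (3.8) with $K=2\log(8/\delta)$.*

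PROOF. Let $f=\log(Q/P^{\otimes k})$ on the support of $P^{\otimes k}$. Put $a=\log(4/\delta)$ and $A=\{|f|\le a\}$. Each of the sets $\{f<-a\}$ and $\{f>a\}$ contributes at most $\delta/4$ to $\sum\min\{P^{\otimes k},Q\}$. Hence $P^{\otimes k}(A)\ge\delta/2$.

Draw $\omega\sim P^{\otimes k}$. Let $t_i$ be the probability that $\omega\in A$ and that resampling block $i$ takes it out of $A$.

To bound $\sum_it_i$, draw two independent versions of each block and use uniform signs $\tau_1,\dots,\tau_k$ to select between them. Given the two versions, $f$ is quadratic in $\tau$. Indeed, $\log Q$ is quadratic in the spins and $\log P^{\otimes k}$ is additive over blocks. Flipping $\tau_i$ resamples block $i$. Leaving $A$ changes $\operatorname{sgn}(f-a)$ or $\operatorname{sgn}(-f-a)$. Lemma 3.6 therefore gives $\sum_it_i\le3k^{3/4}$. All but the stated number of indices have $t_i\le\epsilon_0\delta/4$.

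Fix such an index, and put $\pi=P^{\otimes k}(A\mid\omega_{-i})$. Then $\mathbb E\pi\ge\delta/2$ and $t_i=\mathbb E[\pi(1-\pi)]$. Hence

$$\mathbb P(\pi\ge1-\epsilon_0)\ge\mathbb E\pi-t_i/\epsilon_0\ge\delta/4.$$

The ratio of marginals $\rho=Q(\omega_{-i})/P^{\otimes(k-1)}(\omega_{-i})$ has mean at most one, so $\mathbb P(\rho>8/\delta)\le\delta/8$. Choose $\omega_{-i}$ with $\pi\ge1-\epsilon_0$ and $\rho\le8/\delta$. Summing $Q$ over its completions in $A$ also gives $\rho\ge\pi e^{-a}\ge\delta/8$. For every such completion,

$$\Big|\log\frac{Q(\omega_i\mid\omega_{-i})}{P(\omega_i)}\Big|=|f-\log\rho|\le2\log(8/\delta).$$

These completions have $P$-probability at least $1-\epsilon_0$. □

The reduction never needs to find $\omega_{-i}$. Conditioning on the other blocks changes the fields of block $i$ but not its couplings, so it does not change $T$.

3.5. *Two Modes of Unknown Relative Size.* The distribution (3.6) has an efficiently computable energy, namely $-\log P$. Theorem 2.2 therefore needs another target. We use two modes of equal probability. A good energy function must then reveal the ratio of their sizes. The relative weight of separated modes is a known statistical difficulty for score matching [24]; here it becomes a computational one.

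Let $S\subseteq\{0,1\}^{m-1}$ be a nonempty set given by a membership circuit. Form a system with $m$ masked strings $x^{(1)},\dots,x^{(m)}\in\{0,1\}^m$, joined by equality equations as before. Verifier $i$ requires

$$x^{(i)}\in\{0^m\}\cup(\{1\}\times S).$$

It also copies the first bit of $x^{(i)}$ to a plain bit $y_i$. Let $F_0$ be the fibre of $0^m$ and $F_1$ the union of the other fibres. Then $|F_0|=L$ and $|F_1|=L|S|$. Let $P_S$ be the equal mixture of the uniform laws on $F_0$ and $F_1$.

LEMMA 3.8. *For $0<\eta\le n_1^{-2}$, there is an Ising model on $G$ of width at most $C\log(1/\eta)$ within total variation $Cn_1^2\eta$ of $P_S$.*

PROOF. Apply Lemma 3.3 with

$$g(y)=\frac{\log|S|}{m}\,\#\{i:y_i=0\}.$$

Each bit contributes at most $\log2$. On $F_0\cup F_1$ we have $e^{q_\star}=2L|S|\,P_S$. The solutions contribute $2|S|$ to the last sum in (3.3).

Fix a nonempty set $R$ of equations, and consider the assignments violating exactly $R$. Such an assignment is determined by any one of its strings $x^{(i)}$. Call a verifier *intact* if none of its equations is in $R$. We bound the total of $e^{g(y)}$ in three cases.

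- Some intact verifier holds $0^m$. There are at most $m$ such assignments, each of weight at most $|S|$.
- There is an intact verifier, but none holds $0^m$. The first intact verifier leaves at most $|S|$ assignments. Only non-intact verifiers can have $y_i=0$, so each weight is at most $2^{|R|}$.
- No verifier is intact. Then $|R|\ge m$, so there are at most $2^m\le2^{|R|}$ assignments, each of weight at most $|S|$.

The total is at most $2m|S|2^{|R|}$. Summing over $R$ bounds the last sum in (3.3) by

$$2|S|\big[1+m\big((1+2\eta)^M-1\big)\big]\le2|S|(1+Cn_1^2\eta).$$

The partition function is thus at most $2L|S|\exp(Cn_1^2\eta)$. Conclude as in Lemma 3.4. □

We next need sets whose size cannot be estimated from a membership circuit and uniform samples. For a vector $a$ over $\mathbb Z_p$, let $[a]_j$ denote its coordinatewise exponentiation in $\mathbb G_j$. For $a_1,a_2\in\mathbb Z_p^3$, put

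$$S=\{[u]_2:\ u\in\mathbb Z_p^3,\ \langle a_1,u\rangle=\langle a_2,u\rangle=0\}. \tag{3.12}$$

The bilinear map gives a membership circuit for $S$ from $[a_1]_1$ and $[a_2]_1$. The following is a standard subspace-hiding argument; see [25] for the general framework.

LEMMA 3.9. *Assume (A3), and let $t$ be polynomial in $\kappa$. There are two computationally indistinguishable laws for*

$$\big([a_1]_1,[a_2]_1,[u_1]_2,\dots,[u_t]_2\big)$$

*with the following property. Outside an event of probability $O(1/p)$, the $[u_j]_2$ are independent and uniform in $S$, and $|S|=p^2$ under the first law while $|S|=p$ under the second.*

PROOF. We use the random self-reducibility of the decisional Diffie–Hellman problem [26]. It implies that, in the exponent of either group, polynomially many uniform vectors of $\mathbb Z_p^2$ are indistinguishable from uniform vectors of a common random line through the origin. By applying a known linear map in the exponent, the same holds in any known plane.

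Choose a uniform pair of orthogonal lines $A,U\subset\mathbb Z_p^3$ through the origin. Draw the vectors independently and uniformly as follows.

| Law | $a_1,a_2$ | $u_1,\dots,u_t$ |
|---|---|---|
| First | $A$ | $A^\perp$ |
| Intermediate | $A$ | $U$ |
| Second | $U^\perp$ | $U$ |

Given $A$, the line $U$ is uniform in the plane $A^\perp$. So the first two rows are indistinguishable, by hardness in $\mathbb G_2$. Given $U$, the line $A$ is uniform in $U^\perp$. So the last two rows are indistinguishable, by hardness in $\mathbb G_1$.

With probability $1-O(1/p)$, the vectors $a_1,a_2$ span the space from which they are drawn. Then $S=[A^\perp]_2$ under the first law and $S=[U]_2$ under the second. □

3.6. *Proof of the Main Theorems.* We always stop a learner at its polynomial time bound. If its output is malformed, the reduction gives an arbitrary answer.

PROOF OF THEOREM 2.1. Suppose exactly one of $\Phi_0,\Phi_1$ is satisfiable. We first determine which one.

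Take $r$ to be the maximum of $m$, the sizes of the formulas, and a sufficiently large constant. Construct $P$ as in Subsection 3.2, so that $r\le n_1\le Cr^2$. Set

$$k=n_1^5,\qquad n=kn_1=n_1^6,\qquad N=N(n),\qquad\beta=2\log(nN).$$

Give the learner $k$ disjoint copies of $G$ and $N$ samples from $P^{\otimes k}$.

By Lemma 3.4 and (A2), the model $P_\star=P_\beta^{\otimes k}$ is a legitimate target once $C_*$ is large enough. Moreover,

$$N\,d_{\rm TV}(P^{\otimes k},P_\star)\le CNne^{-\beta}\le C/n.$$

Hence, with probability at least $0.6$, the output $Q$ satisfies

$$d_{\rm TV}(P^{\otimes k},Q)\le1-\delta,\qquad\delta=\tfrac12n^{-1/5}.$$

Suppose this happens. The fraction of exceptional blocks in Lemma 3.7 is at most

$$\frac{12}{\epsilon_0\delta k^{1/4}}=\frac{24}{\epsilon_0}\,n_1^{-1/20}<\frac12.$$

Also $K=2\log(8/\delta)=O(\log r)$, so $r\ge(25K)^2$.

Compute (3.7) from the internal couplings of each block. For every nonexceptional block, Lemma 3.5 applies to a conditional model with exactly these couplings. The majority sign therefore identifies the satisfiable formula. Repetition reduces the error probability to $1/(3m)$.

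We finish with the self-reduction of [18]. Given a formula in $m$ variables, fix its variables one at a time. At each step, apply the procedure to the two restrictions of the current formula, and keep the one it selects. If both are satisfiable, either answer preserves satisfiability. If exactly one is satisfiable, the procedure selects it except with probability $1/(3m)$.

A satisfiable input thus yields a satisfying assignment with probability at least $2/3$. We accept only after checking the assignment. Hence SAT belongs to RP. □

PROOF OF THEOREM 2.2. We use the learner to distinguish the two laws of Lemma 3.9. Build the system of Subsection 3.5 for the set (3.12). Its number of spins $n=n_1$ lies between $\kappa$ and a polynomial in $\kappa$. The graph does not require knowledge of $|S|$. The supplied elements of $S$ let us draw $N=N(n)$ samples from $P_S$.

Apply Lemma 3.8 with $\eta=(nN)^{-3}$. By (A2), with $C_*$ large enough, the joint law of these samples is within $o(1)$ of that of samples from a legitimate target. With probability $2/3-o(1)$, the learner therefore returns $Q\propto e^{-\mathcal H}$ with

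$$\sum_\sigma\min\{P_S(\sigma),Q(\sigma)\}\ge0.505.$$

Each of $F_0,F_1$ contributes at most $1/2$ to this sum, so each contributes at least $0.005$. For a uniform point of either set, the ratio $W=Q/P_S$ satisfies

$$\mathbb E\min\{1,W\}\ge0.01,\qquad\mathbb EW\le2.$$

In particular, $\mathbb P(W\ge0.005)\ge0.005$.

Draw $\kappa$ fresh uniform points from each $F_b$. With probability $1-o(1)$, the largest value of $W$ in each sample lies in $[0.005,\kappa^2]$. Let $\mathcal H_b$ be the smallest energy in the sample from $F_b$. The value of $P_S$ on $F_0$ is $|S|$ times its value on $F_1$. Therefore

$$\mathcal H_1-\mathcal H_0=\log|S|+O(\log\kappa).$$

Comparing this difference with $\tfrac32\log p$ identifies either law with probability $2/3-o(1)$. This contradicts Lemma 3.9. □

PROOF OF THEOREM 2.3. If (i) holds, take $\lambda(n)=\lceil\log^2n\rceil$ and $\epsilon=1/2$. The learner uses polynomially many samples, so (A2) holds. Theorem 2.1 gives (ii).

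Assume (ii). Let $\phi(\sigma)\in\{-1,+1\}^d$ list the $d=n(n+1)/2$ monomials of degrees one and two. Write $Q_\theta\propto e^{\theta^T\phi}$ for $\theta\in\Theta=[-\lambda,\lambda]^d$. The target is $Q_{\theta_\star}$ for some $\theta_\star\in\Theta$.

With an NP oracle, one can sample almost uniformly from the satisfying assignments of a circuit in polynomial time [27]. Under (ii), the oracle can be simulated. Approximate a common multiple of the weights $e^{\theta^T\phi(\sigma)}$ by integers $W_\theta(\sigma)$ of polynomial bit length. Sampling pairs $(\sigma,j)$ with $1\le j\le W_\theta(\sigma)$ then samples $Q_\theta$ within total variation $\zeta$, in time $\mathrm{poly}(n,\lambda,1/\zeta)$.

Start from $\theta_0=0$ and iterate

$$\theta_{t+1}=\Pi_\Theta\big(\theta_t+\alpha[\phi(X_t)-\phi(Y_t)]\big).$$

Here $X_t$ is a fresh observation, $Y_t$ is an approximate sample from $Q_{\theta_t}$, and $\Pi_\Theta$ is Euclidean projection. Take $1/\alpha$ to be an integer, so that the iterates have short rational representations.

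We use the usual quadratic drift argument for averaged iterates [28], which was applied to biased Monte Carlo gradients in exponential families in [29]. Put $V(\theta)=\|\theta-\theta_\star\|^2/2$ and $R(\theta)=\mathrm{KL}(Q_{\theta_\star}\|Q_\theta)$. The function $R$ is convex, vanishes at $\theta_\star$, and has gradient $\mathbb E_\theta\phi-\mathbb E_{\theta_\star}\phi$. Each coordinate of the gradient estimate has bias at most $2\zeta$. Hence

$$\mathbb E[V(\theta_{t+1})-V(\theta_t)\mid\theta_t]\le-\alpha R(\theta_t)+4\alpha\lambda d\zeta+2\alpha^2d.$$

The average $\bar\theta$ of the first $s$ iterates therefore satisfies

$$\mathbb ER(\bar\theta)\le\frac{d\lambda^2}{2\alpha s}+4\lambda d\zeta+2\alpha d.$$

Polynomial choices of $1/\alpha$, $1/\zeta$ and $s$ make this at most $\epsilon^2/2$. The inequalities of Markov and Pinsker give $d_{\rm TV}(Q_{\theta_\star},Q_{\bar\theta})\le\epsilon$ with probability at least $3/4$. □

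## 4. Examples.

We apply the theorems to known graphs of maximum degree three, with error $0.1$. In all three settings, $O(n)$ samples suffice when computation is unrestricted [1].

4.1. *Superlogarithmic Width.* Suppose $\lambda(n)/\log n\to\infty$, however slowly. Then (A2) holds for every polynomial sample size. Unless $\mathrm{NP}=\mathrm{RP}$, there is no polynomial-time proper learner. By (1.2), there is one whenever $\lambda(n)=O(\log n)$. Thus $\log n$ is the order of the threshold.

4.2. *Logarithmic Width.* Let $\lambda(n)=a\log n$ for a large constant $a$. By (1.2), a polynomial-time learner exists and uses $n^{O(a)}$ samples. Condition (A2) holds whenever

$$N(n)\le n^{a/C_*-1}.$$

Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time proper learner must exceed this sample size for infinitely many $n$, whatever the exponent of its running time. The gap between the statistical and the efficient sample complexity can therefore be an arbitrarily large polynomial.

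4.3. *Larger Energy-based Models.* One may try to avoid the lower bound by fitting a higher-order Markov random field or a neural energy function. These hypotheses are covered by Theorem 2.2 whenever their energies can be evaluated in polynomial time. Under (A3), the conclusions of Subsections 4.1 and 4.2 hold for them as well.

## 5. Discussion.

Efficient estimators for Ising models compare observed configurations with nearby ones. With $e^{O(\lambda)}\mathrm{poly}(n)$ samples, rare local events occur often enough to determine the parameters. With far fewer samples, the distribution is still determined statistically, but a fitted model must also avoid placing mass on remote configurations that the data never approach. Theorem 2.1 shows that this requirement is NP-hard for quadratic energies. Theorem 2.2 shows that assigning correct relative weights to two observed modes can be hard for any energy function.

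The results are worst-case statements, and the constant $C_*$ is large. They do not identify the best exponent in (1.2), and they are compatible with efficient learning of the structured classes in Subsection 1.3. Theorem 2.2 rests on an assumption that fails against quantum computers, and it covers error $0.49$ rather than error tending to one. It remains open whether the same conclusion follows from the existence of one-way functions alone.
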